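# A priori analysis of tensor ROMs for parametric parabolic problems without inverse inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known a priori estimate for the Galerkin tensor reduced order model (LRTD–ROM) of a linear parametric parabolic problem involves the constant of an inverse inequality. It multiplies the compression, sampling and truncation errors, and in general only an $O(h^{-1})$ bound for it is available. We prove two estimates without this constant. Both are uniform over the parameter domain, assume a time-independent coercive operator and smooth dependence on the parameters, and measure the compression error in $H^1$. The first estimate concerns a local basis computed in $H^1$ from time-integrated snapshots. For sources analytic in time, it bounds the $H^1$ error at each positive time by the usual $L^2$ truncation error and the other errors, up to a logarithmic factor. It needs no spatial regularity, and a stationary source costs two additional basis functions. The second estimate concerns the original basis and general sources. It covers the whole time interval, with an optimal exponent determined by the Sobolev regularity of the solution. Examples show that the first estimate fails if its time weight, its change of basis, or its stronger compression norm is given up.

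## 1. Introduction

A reduced order model (ROM) is most useful when the underlying discretization is very fine. One would therefore like its error estimates to survive mesh refinement.

For Galerkin ROMs based on the proper orthogonal decomposition (POD), this difficulty has been present since the work of Kunisch and Volkwein [11]. An $L^2$ POD controls the mean square error of the snapshots, whereas the energy argument also asks for their derivatives. The gap has been bridged by inverse inequalities, by adding difference quotients to the snapshots [11, 10], and by keeping norms of projectors or of POD modes in the estimate [3, 16]. García-Archilla and Novo [6] used smoothness in time instead and obtained fractional powers of the eigenvalue tail. Out-of-sample parameters are treated in [5] for a single global POD space.

The tensor ROM of Mamonov and Olshanskii [13] uses a low-rank tensor decomposition (LRTD) to produce a separate $\ell$-dimensional space for each parameter $\alpha$. Their main result [14, Theorem 6.1] is the following bound for smooth solutions:
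$$
\sup_{\alpha}\Delta t\sum_{n=1}^N\|u(t_n)-u_\ell^n\|_1^2\le C\big(\Delta t^2+h^{2m}+C_{\rm inv}^2(\varepsilon^2+\delta^{2p}+\Lambda_{\ell+1})\big).\tag{1.1}
$$
Here $\varepsilon$ is the LRTD accuracy, $\delta$ is the sampling step, and $\Lambda_{\ell+1}$ is the largest $L^2$ eigenvalue tail of a single trajectory. The inverse constant satisfies $C_{\rm inv}\le ch^{-1}$. It is printed in [14] to the first power, but the proof gives the square, and Section 7.1 shows that the first power does not suffice. The method has since been extended to general inner products, with an $L^2$-type error bound for systems of ODEs [19]. We know of no energy norm estimate for it that is free of $C_{\rm inv}$.

Our main result, Theorem 6.1, replaces $C_{\rm inv}$ by a logarithm at positive times. It rests on a change in the small online SVD, which is now applied in the $H^1$ inner product to *cumulative sums* of the interpolated snapshots. For a stationary source, the resulting ROM of dimension at most $\ell+2$ satisfies
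$$
\|u_h^n-u_{\rm rom}^n\|_1\le C\,t_n^{-2}\,\eta\log^4(2+1/\eta),\qquad \eta=\varepsilon_1+\delta^p+\Lambda_{\ell+1}^{1/2},\tag{1.2}
$$
for all $n$ and $\alpha$. The tail is the one in (1.1), and $\varepsilon_1\le C\,C_{\rm inv}\varepsilon$ is the LRTD accuracy in $H^1$. The operator may be nonsymmetric with bounded measurable coefficients, the initial value need only lie in $L^2$, and $h$ and $\Delta t$ are unrelated. The theorem also covers sources analytic in time.

Theorem 6.3 complements this result for the unmodified method and general sources. If $u$ is bounded in $L^2(H^s)\cap H^{s/2}(L^2)$ with $s\ge4$, as in [14, Section 5.1], then the last term of (1.1) can be replaced by $\varepsilon_1^2+(\varepsilon^2+\delta^{2p}+\Lambda_{\ell+1})^{1-1/s}$. A version holds for every $s>1$, and the exponent cannot be increased.

Several ingredients are borrowed. Time weights and time-integrated errors come from nonsmooth data analysis [12, 18], and polynomial approximation on geometric time windows comes from $hp$ time stepping [15]. Reduced spaces built from elliptic solves or Laplace transforms appear in [20, 9], and root-exponential decay of Gramian eigenvalues is known for Lyapunov equations [7]. The proof of Theorem 6.3 uses the fact that SVD truncations inherit regularity [8, 1], and it trades smoothness for an exponent as in [6]. Its Lemma 6.2 is a discrete substitute for the $H^{1/2}$-in-time estimates of [2].

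Sections 2–4 describe the problem, the LRTD and the two local spaces. Section 5 contains the approximation results, and Section 6 proves the error estimates. Section 7 examines their limitations through explicit examples.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain and let $\mathcal A\subset\mathbb R^D$ be a box. We write $\|\cdot\|_s$ for the norm of $H^s(\Omega)$. For $\alpha\in\mathcal A$ consider
$$
u_t+\mathcal L(\alpha)u=f_\alpha\quad\text{in }(0,T),\qquad u(0)=u_0(\alpha)\in L^2(\Omega),\tag{2.1}
$$
with $f_\alpha\in L^2(0,T;H^{-1})$. The operator $\mathcal L(\alpha):H_0^1\to H^{-1}$ does not depend on time. Its bilinear form satisfies, uniformly in $\alpha$,
$$
c_a\|v\|_1^2\le a_\alpha(v,v),\qquad a_\alpha(v,\chi)\le C_a\|v\|_1\|\chi\|_1 .\tag{2.2}
$$

Let $V_h\subset H^1_0$ be the Lagrange finite element space of degree $m$ on a shape-regular quasi-uniform mesh, and let $M=\dim V_h$. Put $\Delta t=T/N$ and $t_n=n\Delta t$. Denote by $f^n$ and $\bar u^n$ the means of $f_\alpha$ and $u$ over $(t_{n-1},t_n)$. Given $u_h^0\in V_h$, the full order model (FOM) is
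$$
(\partial u_h^n,\chi)_0+a_\alpha(u_h^n,\chi)=f^n(\chi)\quad\forall\chi\in V_h,\qquad \partial z^n:=\frac{z^n-z^{n-1}}{\Delta t}.\tag{2.3}
$$

Throughout the paper, $\mathcal L$, $f$ and $u_h^0$ are $C^p$ functions of $\alpha$. Their values lie in the bounded operators $H_0^1\to H^{-1}$, in $L^2(0,T;H^{-1})$ and in $L^2(\Omega)$, respectively, and their $C^p$ norms are bounded independently of $h$. Constants $C,c>0$ do not depend on $\alpha$, $h$, $\Delta t$, the sampling step, the LRTD or the reduced space.

For a sequence $z=(z^1,\dots,z^N)$ we set $|z|^2=\Delta t\sum_n\|z^n\|^2$, with a subscript indicating the spatial norm. In $|\partial^kz|$ the sum runs over $n>k$. For $W\subset V_h$, let $P_W$ be the $L^2$ projector onto $W$, and let $\|v\|_{W'}=\sup_{\chi\in W}(v,\chi)_0/\|\chi\|_1$. Define
$$
\|z\|_{\mathcal E}=\max_n\|z^n\|_0+|z|_1,\qquad \|z\|_{\mathcal X}=\|z\|_{\mathcal E}+|\partial z|_{V_h'} .
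$$
Testing (2.3) with $u_h^n$, and then using the equation to bound $\partial u_h^n$, gives
$$
\|u_h\|_{\mathcal X}\le C(\|u_h^0\|_0+|f|_{-1}).\tag{2.4}
$$

For sufficiently smooth solutions one has the standard bound [18], also used in [14],
$$
\sup_\alpha\|(u(t_n)-u_h^n)_n\|_{\mathcal E}\le C(\Delta t+h^m).\tag{2.5}
$$
We assume (2.5) only where we say so. Each of the two main theorems uses one of the following hypotheses.

**(T)** $\|\partial_t^kf_\alpha(t)\|_{-1}\le C_f^{k+1}k!$ for all $k\ge0$, $t\in[0,T]$ and $\alpha\in\mathcal A$.

**(S)** For some real $s>1$, the solutions $u(\alpha)$ are uniformly bounded in $L^2(0,T;H^s)\cap H^{s/2}(0,T;L^2)$.

Under (S) we measure the FOM error by $e_h=\sup_\alpha\|u_h-\bar u\|_{\mathcal X}$. We have
$$
e_h\le C(\Delta t+h^m)\qquad\text{if } s\ge4 \text{ and (2.5) holds}.\tag{2.6}
$$
Indeed, in this case $u_t\in L^2(H^1)\cap H^1(L^2)$, so the sequences $u(t_n)$ and $\bar u^n$ differ by $O(\Delta t)$ in the $\mathcal E$ norm. Let $\overline{u_t}$ denote the cell means of $u_t$. Equations (2.1) and (2.3) give $|\partial u_h-\overline{u_t}|_{V_h'}\le C_a|u_h-\bar u|_1$, and Taylor's formula gives $|\overline{u_t}-\partial\bar u|_0\le C\Delta t$.

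## 3. Tensor preliminaries and LRTD

Let $\widehat{\mathcal A}\subset\mathcal A$ be a Cartesian grid with $K_i$ nodes and maximal step $\delta_i$ in direction $i$, and put $\delta^p=\sum_i\delta_i^p$. The nodal vectors of the snapshots $u_h^n(\hat\alpha)$, $1\le n\le N$, form a tensor $\mathbf\Phi$ of size $M\times N\times K_1\times\dots\times K_D$.

We identify $M\times N$ matrices with sequences in $V_h^N$. By quasi-uniformity, $|z|_0^2\simeq\Delta t\,h^d\|z\|_F^2$. A matrix $B\in\mathbb R^{N\times N}$ acts on the time index by $(Bz)^n=\sum_kB_{nk}z^k$. This action preserves $W^N$ for every subspace $W$, and in every Hilbert norm in space
$$
|Bz|\le\|B\|_2\,|z|.\tag{3.1}
$$
An example is the discrete time integral $(\mathcal Jz)^n=\Delta t\sum_{k=1}^nz^k$, for which $|\mathcal Jz|\le T|z|$.

Let $\widetilde{\mathbf\Phi}$ be a low-rank approximation of $\mathbf\Phi$ in any format, with space–time slices $\tilde u(\hat\alpha)$. Its accuracy is measured by
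$$
\varepsilon_j=\max_{\hat\alpha\in\widehat{\mathcal A}}|u_h(\hat\alpha)-\tilde u(\hat\alpha)|_j,\qquad j=0,1.
$$
The relative accuracy $\varepsilon$ in (1.1) satisfies $\varepsilon_0\le C\varepsilon$.

The universal space $\widetilde U_h$ is the span of all $\tilde u^n(\hat\alpha)$. The number $C_{\rm inv}$ is the least constant such that $\|v\|_1\le C_{\rm inv}\|v\|_0$ on $\widetilde U_h+\operatorname{span}_n u_h^n(\alpha)$ for every $\alpha$. Hence $\varepsilon_1\le C_{\rm inv}\varepsilon_0$. One can also prescribe $\varepsilon_1$ in advance. If $\mathrm L$ is the $H^1$ Gram matrix of the nodal basis, then $\varepsilon_1\le\Delta t^{1/2}\|\mathrm L^{1/2}(\mathbf\Phi-\widetilde{\mathbf\Phi})\|_F$, so it suffices to apply TT-SVD or HOSVD to $\mathrm L^{1/2}\mathbf\Phi$.

## 4. LRTD–ROM

As in [14], we use an interpolant $\mathcal Ig(\alpha)=\sum_{\hat\alpha}\chi_{\hat\alpha}(\alpha)g(\hat\alpha)$ that is stable and of order $p$:
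$$
\sum_{\hat\alpha}|\chi_{\hat\alpha}(\alpha)|\le C,\qquad |g(\alpha)-\mathcal Ig(\alpha)|\le C\delta^p\|g\|_{C^p(\mathcal A)}.\tag{4.1}
$$
For a fixed $\alpha\in\mathcal A$, the local matrix is $\tilde u=\sum_{\hat\alpha}\chi_{\hat\alpha}(\alpha)\tilde u(\hat\alpha)$. We extract two families of local spaces from it.

- The *original space* $V_h^\ell(\alpha)$ of [13, 14] is spanned by the first $\ell$ left singular vectors of the matrix $\tilde u$.
- The *integrated space* $\widehat V_h^{\ell}(\alpha)$ is spanned by the first $\ell$ POD modes of $\mathcal J\tilde u$ in the $H^1$ inner product. It minimizes the $|\cdot|_1$ distance from $\mathcal J\tilde u$ to $Y^N$ over all $Y\subset V_h$ with $\dim Y\le\ell$.

Modes with zero singular value are omitted, so both spaces lie in $\widetilde U_h$. The Galerkin ROM on a subspace $W\subset V_h$ seeks $u_W^n\in W$ such that
$$
(\partial u_W^n,\chi)_0+a_\alpha(u_W^n,\chi)=f^n(\chi)\quad\forall\chi\in W,\qquad u_W^0=P_Wu_h^0.\tag{4.2}
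$$
In [14] the initial value is $P_Wu_0$, which is the same if $u_h^0$ is the $L^2$ projection of $u_0$. Otherwise the two ROM solutions differ by at most $C\|u_0-u_h^0\|_0$ in the $\mathcal E$ norm.

**Remark 1 (Implementation).** The integrated space needs no full-dimensional online work. Offline, one orthonormalizes the basis of $\widetilde U_h$ in $H^1$ and applies $\mathcal J$ to the time factor of the LRTD. Online, one computes an ordinary SVD of the interpolated coordinate matrix, whose size is unchanged.

## 5. Approximation estimates

The goal of this section is to approximate the FOM trajectory from the two local spaces. We begin with properties of the time stepping scheme.

### 5.1. $\alpha$-uniform estimates for the FOM solution

For $W\subset V_h$ define $A:W\to W$ by $(Av,\chi)_0=a_\alpha(v,\chi)$, and put $G=(I+\Delta tA)^{-1}$. The operator $G$ is a contraction in $L^2$. We need its classical smoothing property with constants independent of $W$.

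**Lemma 5.1.** *For all $v\in W$,*
$$
\|AG^nv\|_0\le Ct_n^{-1}\|v\|_0\quad(n\ge1),\qquad \|A^iG^nv\|_1\le Ct_n^{-i-1/2}\|v\|_0\quad(i=0,1,2,\ n>i).
$$

*Proof.* By (2.2), the numerical range of $A$ lies in a sector $|\lambda|\le C\operatorname{Re}\lambda$. There $|1+\Delta t\lambda|^n\ge t_n\operatorname{Re}\lambda$, so $\varphi(\lambda)=\lambda(1+\Delta t\lambda)^{-n}$ is bounded by $C/t_n$. The Crouzeix–Palencia theorem [4] states that, for $\varphi$ holomorphic near the numerical range, $\|\varphi(A)\|$ is at most $1+\sqrt2$ times the maximum of $|\varphi|$ on that set. This proves the first bound.

Splitting $G^n$ into $i$ nearly equal powers gives $\|A^iG^nv\|_0\le Ct_n^{-i}\|v\|_0$ for $i\le3$ and $n\ge i$. The second bound now follows from $c_a\|y\|_1^2\le\|Ay\|_0\|y\|_0$. ∎

**Lemma 5.2.** *Assume (T). For $k\ge1$ and $n\ge2k+4$,*
$$
\|\partial^ku_h^n\|_0+t_n^{1/2}\|\partial^ku_h^n\|_1\le(Ck/t_n)^k ,
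$$
*with $C$ independent of $k$.*

*Proof.* Take $W=V_h$ and define $\phi^n\in V_h$ by $a_\alpha(\phi^n,\chi)=f^n(\chi)$. By (T), $\|\partial^k\phi^n\|_1\le c_a^{-1}C_f^{k+1}k!$ for $n>k$. The sequence $y=u_h-\phi$ is bounded in $L^2$ and satisfies
$$
\partial^{k+1}y^n+A\partial^ky^n=-\partial^{k+1}\phi^n,\qquad k\ge0,\quad n\ge k+2.\tag{5.1}
$$

Fix $j\ge2$. For $(k+1)j\le N$ let $m_k=\max_{n\ge(k+1)j}\|\partial^ky^n\|_0$. For $k\ge1$, solve (5.1) over $j$ steps and express the starting value by (5.1) with $k-1$ in place of $k$:
$$
\partial^ky^n=-G^j\big(A\partial^{k-1}y^{n-j}+\partial^k\phi^{n-j}\big)-\Delta t\sum_{i=1}^jG^i\partial^{k+1}\phi^{n-i+1}.
$$
This is legitimate for $n\ge(k+1)j$, since then $n-j\ge kj\ge k+1$. Lemma 5.1 yields
$$
m_k\le Ct_j^{-1}m_{k-1}+(Ck)^k.
$$
Because $kt_j\le T$, induction gives $m_k\le(C/t_j)^k$ with a larger $C$. The choice $j=\lfloor n/(k+1)\rfloor$ proves $\|\partial^ky^n\|_0\le(Ck/t_n)^k$ for $n\ge2k+2$.

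Finally, (5.1) implies
$$
c_a\|\partial^ky^n\|_1^2\le\big(\|\partial^{k+1}y^n\|_0+\|\partial^{k+1}\phi^n\|_0\big)\|\partial^ky^n\|_0.
$$
This gives the $H^1$ bound for $y$ when $n\ge2k+4$. Adding the bounds for $\phi$ completes the proof. ∎

### 5.2. An interpolation result

Let $w=\mathcal Iu_h(\alpha)$ be the interpolant of the uncompressed trajectories. We estimate its error directly in the energy norm, which avoids the $L^\infty$ bounds and the time step restriction of [14, Theorem 5.1].

**Lemma 5.3.** *We have $\|u_h-w\|_{\mathcal X}\le C\delta^p$ and $|w-\tilde u|_j\le C\varepsilon_j$ for $j=0,1$.*

*Proof.* For a multi-index $\beta$ with $|\beta|\le p$, the derivative $D_\alpha^\beta u_h$ solves (2.3) with initial value $D_\alpha^\beta u_h^0$ and source
$$
D^\beta_\alpha f^n-\sum_{0\ne\gamma\le\beta}\binom\beta\gamma(D_\alpha^\gamma\mathcal L)D_\alpha^{\beta-\gamma}u_h^n .
$$
Induction with (2.4) gives $\|D^\beta_\alpha u_h\|_{\mathcal X}\le C$. Apply (4.1) to $\alpha\mapsto\lambda(u_h(\alpha))$, where $\lambda$ is any linear functional of unit norm with respect to $\|\cdot\|_{\mathcal X}$. This proves the first bound. The second follows from the stability bound in (4.1). ∎

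### 5.3. Sequences in time

The next lemma takes the place of the inverse inequality. It applies to sequences $Z$ in a Hilbert space such that
$$
\|\partial^kZ^n\|\le(Bk/t_n)^k\qquad\text{for }k\ge3,\ n\ge4k.\tag{5.2}
$$

**Lemma 5.4.** *Assume (5.2) and set $Z^n=0$ for $n\le0$. Let $L\ge3$ be an integer and let $\vartheta=\min\{1/2,1/(4eB)\}$.*

*(i) If $b=\lfloor\vartheta n\rfloor\ge16L^2$, the polynomial $\pi$ of degree less than $L$ that interpolates $Z$ at $n-L+1,\dots,n$ satisfies $\|Z^j-\pi(j)\|\le2^{-L}$ for $n-b\le j\le n$.*

*(ii) Put $\tau_n=\max\{\Delta t,\,t_n/L^2\}$. With $C$ depending only on $B$ and $T$,*
$$
\|\partial^iZ^n\|\le C\tau_n^{-i-1/2}\big(|Z|+2^{-L}\big),\qquad i=0,1,2,\quad1\le n\le N.
$$

*Proof.* (i) The sequence $Z-\pi$ vanishes at $L$ consecutive indices and has the same $L$th differences as $Z$. The differences involved have indices at least $n/2\ge4L$. Summing $L$ times gives
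$$
\|Z^j-\pi(j)\|\le\binom{n-j}{L}\Delta t^L\Big(\frac{2BL}{t_n}\Big)^L\le\frac{(2B\vartheta L)^L}{L!}\le(2eB\vartheta)^L\le2^{-L}.
$$

(ii) We always have $\|\partial^iZ^n\|\le2^i\Delta t^{-i-1/2}|Z|$. This suffices if $b<16L^2$, because then $\tau_n\le C\Delta t$.

Otherwise let $\mu$ be the maximum of $\|\pi\|$ on the real interval $[n-b,n]$. Markov's inequality, applied to scalar components, gives $\|\pi^{(i)}\|\le(2L^2/b)^i\mu$ there. Consequently $\|\pi\|\ge\mu/2$ on a subinterval of length $b/(4L^2)$, which contains at least $b/(8L^2)$ integers. By (i),
$$
\frac\mu2\le2^{-L}+\Big(\frac{8L^2}{b\Delta t}\Big)^{1/2}|Z|.
$$
Since $L\ge3$, we also have $\|\partial^iZ^n\|=\|\partial^i\pi(n)\|\le(2L^2/(b\Delta t))^i\mu$. It remains to note that $b\Delta t/L^2\simeq\tau_n$. ∎

For solutions of finite smoothness we use local averaging instead. Fix an integer $q\ge1$, and put $\omega_j=2^j\Delta t$ and $S_0=I$.

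**Lemma 5.5.** *For each $j\ge1$ with $q2^j\le N$ there is a matrix $S_j\in\mathbb R^{N\times N}$ such that, in any spatial seminorm,*
$$
|S_jz|+\omega_j|\partial S_jz|\le C|z|,\qquad\max_n\|(S_jz)^n\|\le C\max_n\|z^n\|,\tag{5.3}
$$
$$
|z-S_jz|+\omega_j|\partial(z-S_jz)|\le C\omega_j^k|\partial^kz|,\qquad1\le k\le q.\tag{5.4}
$$
*Here $C$ depends only on $q$. The same bounds hold for $j=0$.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$ let $b=2^j$ and $\varphi_i(n)=\max\{0,1-|n/b-i|\}$. For each $\varphi_i$ that does not vanish on $\{1,\dots,N\}$, choose $qb$ consecutive indices of that set within distance $(q+1)b$ of $ib$. Interpolate $z$ on each of their $b$ residue classes modulo $b$ by a polynomial of degree less than $q$. Let $\pi_i$ be the mean of these polynomials, and set $(S_jz)^n=\sum_i\varphi_i(n)\pi_i(n)$.

The matrix $S_j$ reproduces polynomials of degree less than $q$ and has bandwidth at most $Cb$. Its entries are $O(b^{-1})$, and entries in consecutive rows differ by $O(b^{-2})$. Schur's test gives (5.3).

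To prove (5.4), fix $n$ and take an index interval $H$ of length at most $Cb$ that contains $n-1$, $n$ and the supports of these two rows (omit $n-1$ if $n=1$). Subtract from $z$ its interpolant of degree less than $k$ at the first $k$ indices of $H$. This changes neither $z-S_jz$ nor $\partial^kz$. Repeated summation gives
$$
\max_{i\in H}\|z^i\|\le C\omega_j^k\mu_n,\qquad\mu_n=b^{-1}\sum_{i\in H,\ i>k}\|\partial^kz^i\|.
$$
The same bound follows for $\|(S_jz)^n\|$ and $\omega_j\|\partial(S_jz)^n\|$. For $k\ge2$, one summation fewer gives it for $\omega_j\|\partial z^n\|$. For $k=1$, that term already has the required form. We conclude with $\Delta t\sum_n\mu_n^2\le C|\partial^kz|^2$. ∎

### 5.4. Eigenvalue tails

The tail in (1.1) and its analogue for the source are
$$
\Lambda_{\ell+1}=\sup_\alpha\inf_{\dim Y\le\ell}\frac1N\sum_{n=1}^N\operatorname{dist}_{L^2}(u_h^n,Y)^2,\qquad 
F_r^2=\sup_\alpha\inf_{\dim Y\le r}\Delta t\sum_{n=1}^N\operatorname{dist}_{H^{-1}}(f^n,Y)^2 .
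$$
If $f_\alpha(t)=\sum_{i=1}^rg_i(t,\alpha)f_i(\alpha)$ with scalar $g_i$, then $F_r=0$. In particular, $F_1=0$ for a stationary source.

The singular values $\tilde\sigma_i$ of the local matrix $\tilde u$ define the computable tail $\widetilde\Lambda_{\ell+1}=\Delta t\,h^d\sum_{i>\ell}\tilde\sigma_i^2$. Lemma 5.3 and the Eckart–Young theorem give, as in [14, Lemma 5.3],
$$
\widetilde\Lambda_{\ell+1}^{1/2}\le C\big(\varepsilon_0+\delta^p+\Lambda_{\ell+1}^{1/2}\big).\tag{5.5}
$$

**Lemma 5.6.** *Under (T), $\Lambda_{\ell+1}\le Ce^{-c\sqrt\ell}$ and $F_r\le Ce^{-cr}$. The constants depend only on $c_a$, $C_a$, $C_f$, $T$ and the bound for $\|u_h^0\|_0$.*

*Proof.* By Lemma 5.2, $u_h$ satisfies (5.2) in $L^2$. Given $L\ge3$, keep exactly the $O(L^2)$ snapshots with $\lfloor\vartheta n\rfloor<16L^2$. Among the others, replace those with $t_n\le4^{-L}$ by zero. By (2.4), this costs at most $C2^{-L}$ in $|\cdot|_0$.

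The remaining indices are covered by $O(L)$ of the windows in Lemma 5.4(i). On each window the trajectory lies within $2^{-L}$ of a space of dimension at most $L$. Thus $\Lambda_{\ell+1}\le C4^{-L}$ whenever $\ell\ge CL^2$.

For $F_r$, use Taylor polynomials of $f_\alpha$ on a fixed partition of $[0,T]$ into intervals shorter than $1/(2C_f)$. ∎

### 5.5. Approximation from the local spaces

The key observation is that, for solutions of (2.3), integration in time acts as an elliptic solve. An $L^2$ tail of the trajectory therefore controls an $H^1$ tail of its integral. Neither (T) nor (S) is needed for this.

**Theorem 5.7.** *Let $\ell,r\ge0$ and $\widehat V_h^{\ell+r+1}(\alpha)\subset W\subset V_h$. Then*
$$
\inf_{v\in W^N}|\mathcal Ju_h-v|_1\le C\eta,\qquad\eta:=\varepsilon_1+\delta^p+\Lambda_{\ell+1}^{1/2}+F_r .\tag{5.6}
$$

*Proof.* Define $\mathcal T:H^{-1}\to V_h$ by $a_\alpha(\mathcal Tg,\chi)=g(\chi)$ for $\chi\in V_h$, so that $\|\mathcal Tg\|_1\le c_a^{-1}\|g\|_{-1}$. Summing (2.3) over the first $n$ steps gives
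$$
(\mathcal Ju_h)^n=\mathcal T\big(u_h^0-u_h^n+(\mathcal Jf)^n\big).
$$
For the given $\alpha$, let $Y_u$ and $Y_f$ attain the infima in the definitions of $\Lambda_{\ell+1}$ and $F_r$. The space $Y=\mathcal T(\mathbb Ru_h^0+Y_u+Y_f)$ has dimension at most $\ell+r+1$. With distances measured in $|\cdot|_1$,
$$
\operatorname{dist}(\mathcal Ju_h,Y^N)\le c_a^{-1}\big((T\Lambda_{\ell+1})^{1/2}+TF_r\big).
$$
The optimality of the integrated space gives $\operatorname{dist}(\mathcal J\tilde u,W^N)\le\operatorname{dist}(\mathcal J\tilde u,Y^N)$. Hence
$$
\operatorname{dist}(\mathcal Ju_h,W^N)\le2T|u_h-\tilde u|_1+\operatorname{dist}(\mathcal Ju_h,Y^N),
$$
and Lemma 5.3 completes the proof. ∎

The space $Y$ appears only in the proof, so the method itself performs no elliptic solves. For the original space we rely on regularity instead.

**Theorem 5.8.** *Assume (S) and put $\tilde\eta=\varepsilon_0+\widetilde\Lambda_{\ell+1}^{1/2}$. There is $v\in V_h^\ell(\alpha)^N$ such that, for all $\kappa\ge1$,*
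$$
|w-v|_0\le C\tilde\eta,\qquad|w-v|_1\le C\big(\kappa\tilde\eta+\kappa^{1-s}+e_h+\varepsilon_1\big).
$$
*The first bound does not require (S).*

*Proof.* If $y=y_1+y_2$ with $y_1\in H^s$ and $y_2\in H^1$, then
$$
\|y\|_1\le C\big(\kappa\|y\|_0+\kappa^{1-s}\|y_1\|_s+\|y_2\|_1\big).\tag{5.7}
$$
To see this, apply Stein's extension operator, which is bounded from $H^k(\Omega)$ to $H^k(\mathbb R^d)$ for all integers $k\ge0$ [17, Chapter VI], and for real $k\ge0$ by interpolation. The frequencies $|\xi|\le\kappa$ of the extension of $y$ give the first term. The remaining frequencies are estimated separately for $y_1$ and $y_2$.

Let $Q$ be the orthogonal projector onto the first $\ell$ right singular vectors of $\tilde u$, and put $v=Q\tilde u$. Then $v\in V_h^\ell(\alpha)^N$ and
$$
w-v=(I-Q)w+Q(w-\tilde u).
$$
By (3.1) and Lemma 5.3, $|Q(w-\tilde u)|_j\le C\varepsilon_j$ and $|(I-Q)w|_0\le C\tilde\eta$. This proves the first bound.

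Next split
$$
w=g+\rho,\qquad g=\mathcal I\bar u,\quad\rho=\mathcal I(u_h-\bar u).\tag{5.8}
$$
By (4.1) and (S), $|g|_s\le C$ and $\|\rho\|_{\mathcal X}\le Ce_h$. Apply (5.7) at each time level to $(I-Q)w=(I-Q)g+(I-Q)\rho$. Using (3.1) in $H^s$ and in $H^1$ gives the second bound. ∎

## 6. Error estimates

Fix $\alpha$ and $W\subset V_h$. By (2.3) and (4.2), the error $e=u_h-u_W$ satisfies
$$
(\partial e^n,\chi)_0+a_\alpha(e^n,\chi)=0\qquad\forall\chi\in W,\quad 1\le n\le N.\tag{6.1}
$$
The initial error is $L^2$-orthogonal to $W$, so we may take $e^0=0$ in (6.1).

### 6.1. The integrated space

Assume (T) and let $W\supset\widehat V_h^{\ell+r+1}(\alpha)$. Let $\Pi$ be the Ritz projector onto $W$ for $a_\alpha$. Put $Z=(I-\Pi)\mathcal Ju_h$, extended by zero to $n\le0$. Céa's lemma and Theorem 5.7 give $|Z|_1\le C\eta$.

Since $\partial^kZ^n=(I-\Pi)\partial^{k-1}u_h^n$ for $n\ge k$, Lemma 5.2 shows that $Z$ satisfies (5.2) in $H^1$, with $B$ independent of $W$. Choose $L=\lceil\log_2(8+1/\eta)\rceil$. Lemma 5.4 then yields
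$$
\|\partial^iZ^n\|_1\le C\tau_n^{-i-1/2}\eta,\qquad i=0,1,2.\tag{6.2}
$$

Split the error as $e=\partial Z+\theta$, where $\theta^n=\Pi u_h^n-u_W^n\in W$ for $n\ge1$ and $\theta^0=0$. Let $A$ and $G$ be the operators of Section 5.1 on $W$, and write $P=P_W$. Then (6.1) becomes $\partial\theta+A\theta=-P\partial^2Z$, and so
$$
\theta^n=-\Delta t\sum_{j=1}^nG^{n-j+1}P\partial^2Z^j .
$$
Put $\nu=\max\{2,\lceil n/L^2\rceil\}$ and $k=\max\{n-\nu,0\}$. We sum by parts twice over $j\le k$, using $G^{i}-G^{i+1}=\Delta tAG^{i+1}$:
$$
\begin{aligned}
-\theta^n={}&\Delta t\sum_{j=k+1}^nG^{n-j+1}P\partial^2Z^j+G^{n-k}P\partial Z^k\\
&-AG^{n-k}PZ^k+\Delta t\sum_{j=1}^kA^2G^{n-j+1}PZ^j .
\end{aligned}\tag{6.3}
$$
If $k=0$, only the first sum is present. Otherwise $n-k=\nu\ge2$, and Lemma 5.1 applies to every term.

We have $\tau_n\le t_\nu\le2\tau_n$. Moreover, $\tau_j\ge\tau_n/2$ for $k\le j\le n$. Indeed, if $\nu=2$ then $\tau_n\le2\Delta t$, and if $\nu>2$ then $j\ge n/2$. By (6.2), the $H^1$ norms of the first three terms in (6.3) are therefore at most
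$$
C\tau_n^{1/2}\tau_n^{-5/2}\eta,\qquad C\tau_n^{-1/2}\tau_n^{-3/2}\eta,\qquad C\tau_n^{-3/2}\tau_n^{-1/2}\eta .
$$
For the last term, the Cauchy–Schwarz inequality gives the bound
$$
C\Big(\Delta t\sum_{i>\nu}t_i^{-5}\Big)^{1/2}|Z|_0\le C\tau_n^{-2}\eta .
$$
Finally, $\|\partial Z^n\|_1\le C\tau_n^{-3/2}\eta\le C\tau_n^{-2}\eta$. Since $\tau_n\ge t_n/L^2$, we have proved our main result.

**Theorem 6.1.** *Assume (T). Let $\ell,r\ge0$, and let $u_W$ solve (4.2) on a space with $\widehat V_h^{\ell+r+1}(\alpha)\subset W\subset V_h$. Put $\eta=\varepsilon_1+\delta^p+\Lambda_{\ell+1}^{1/2}+F_r$. Then, for all $\alpha\in\mathcal A$ and $1\le n\le N$,*
$$
\|u_h^n-u_W^n\|_1\le C\,t_n^{-2}\,\eta\log^4(2+1/\eta).\tag{6.4}
$$
*If (2.5) also holds, then*
$$
\sup_\alpha\Delta t\sum_{n=1}^Nt_n^4\|u(t_n)-u_W^n\|_1^2\le C\big(\Delta t^2+h^{2m}+\eta^2\log^8(2+1/\eta)\big).
$$
*The constant $C$ is independent of $h$, $\Delta t$, $\delta$, $\ell$, $r$ and the LRTD.*

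For a stationary source, the choice $r=1$ gives (1.2). For any source satisfying (T), Lemma 5.6 with $r=\lceil\sqrt\ell\,\rceil$ gives
$$
\eta\le\varepsilon_1+\delta^p+Ce^{-c\sqrt\ell}.
$$
The estimate then involves only quantities chosen by the user, and the exponent $\sqrt\ell$ does not depend on the number of parameters.

### 6.2. The original space

For $z\in(H_0^1)^N$, let $\mathcal Rz$ be the unique sequence in $z+W^N$ that satisfies (6.1) with zero initial value. The map $\mathcal R$ is linear and vanishes on $W^N$, and $e=\mathcal Ru_h$.

**Lemma 6.2.** *For every $W\subset V_h$ and $0<\omega\le T$,*
$$
\|\mathcal Rz-z\|_{\mathcal E}\le C\big(\|P_Wz^1\|_0+|z|_1+|\partial z|_{W'}\big),\tag{6.5}
$$
$$
\|\mathcal Rz\|_{\mathcal E}\le C\big(|z|_1+\omega^{-1/2}|z|_0+\omega^{1/2}|\partial z|_0\big).\tag{6.6}
$$
*In particular, $\|\mathcal Rz\|_{\mathcal E}\le C\|z\|_{\mathcal X}$.*

*Proof.* Put $\theta=\mathcal Rz-z$ and $\theta^0=z^0=0$. Testing (6.1) with $\theta^n$ and summing gives, for each $k$,
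$$
\tfrac12\|\theta^k\|_0^2+c_a\Delta t\sum_{n\le k}\|\theta^n\|_1^2\le\|P_Wz^1\|_0\|\theta^1\|_0+\big(|\partial z|_{W'}+C_a|z|_1\big)|\theta|_1 .
$$
This implies (6.5).

Choose a basis of $W$ that is orthonormal in $L^2$ and orthogonal in $H^1$. Let $P'$ be the $L^2$ projector onto the span of the basis functions whose $H^1$ norm is at most $\omega^{-1/2}$. For $z'=z-P'z$ we have $\mathcal Rz'=\mathcal Rz$ and $|z'|_1\le|z|_1+\omega^{-1/2}|z|_0$.

Every $\chi\in W$ satisfies $\|\chi-P'\chi\|_0\le\omega^{1/2}\|\chi\|_1$, so $|\partial z'|_{W'}\le\omega^{1/2}|\partial z|_0$. Also,
$$
\max_n\|z'^n\|_0^2\le\max_n\|z^n\|_0^2\le T^{-1}|z|_0^2+2|z|_0|\partial z|_0 .
$$
Applying (6.5) to $z'$ proves (6.6). ∎

Now assume (S), let $W\supset V_h^\ell(\alpha)$, and take $q=\lceil s/2\rceil$ in Lemma 5.5. Given $\kappa\ge1$, let $J$ be the largest $j\ge1$ with $q2^j\le N$ and $\omega_j\le\kappa^{-2}$. Put $J=0$ if there is no such $j$. By maximality, $\omega_J\ge\min\{\kappa^{-2}/2,\,T/(2q)\}\ge c\kappa^{-2}$.

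With $v$ from Theorem 5.8 and $g,\rho$ from (5.8), we decompose the error as
$$
e=\mathcal R(u_h-w)+\mathcal RS_J(w-v)+\mathcal R(I-S_J)\rho+\sum_{j=1}^J\mathcal Rg_j,\qquad g_j=(S_{j-1}-S_j)g .
$$
We estimate each term in the $\mathcal E$ norm.

- The first term is at most $C\delta^p$, by Lemmas 5.3 and 6.2.
- The second is at most $C(|w-v|_1+\kappa|w-v|_0)$, by (5.3) and (6.6) with $\omega=\omega_J$.
- The third is at most $Ce_h$, because (5.3) and (5.4) with $k=1$ show that $I-S_J$ is bounded in the $\mathcal X$ norm.

For the sum, consider the map $y\mapsto(S_{j-1}-S_j)\bar y$, with the norm $|\cdot|_0+\omega_j|\partial\,\cdot|_0$ on its range. By (5.3), its norm on $L^2(0,T;L^2)$ is at most $C$. By (5.4) and $|\partial^q\bar y|_0\le\|\partial_t^qy\|_{L^2(L^2)}$, its norm on $H^q(0,T;L^2)$ is at most $C\omega_j^q$. Interpolating between these bounds and taking $y=\mathcal Iu$ gives
$$
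|g_j|_0+\omega_j|\partial g_j|_0\le C\omega_j^{s/2}.
$$
Since $|g_j|_s\le C$, we also have $|g_j|_1\le C|g_j|_0^{1-1/s}|g_j|_s^{1/s}\le C\omega_j^{(s-1)/2}$. Thus (6.6) gives $\|\mathcal Rg_j\|_{\mathcal E}\le C\omega_j^{(s-1)/2}$, and these terms add up to at most $C\kappa^{1-s}$.

Together with Theorem 5.8, this shows that
$$
\|e\|_{\mathcal E}\le C\big(e_h+\varepsilon_1+\delta^p+\kappa\tilde\eta+\kappa^{1-s}\big).
$$
If $0<\tilde\eta\le1$, take $\kappa=\tilde\eta^{-1/s}$. If $\tilde\eta=0$, let $\kappa\to\infty$. If $\tilde\eta>1$, use the stability bound $\|e\|_{\mathcal E}\le C$. In view of (5.5) and (2.6), we obtain the second result.

**Theorem 6.3.** *Assume (S), and let $u_W$ solve (4.2) on a space with $V_h^\ell(\alpha)\subset W\subset V_h$. Then, for all $\alpha\in\mathcal A$,*
$$
\|u_h-u_W\|_{\mathcal E}\le C\Big(e_h+\varepsilon_1+\delta^p+\big(\varepsilon_0+\widetilde\Lambda_{\ell+1}^{1/2}\big)^{1-1/s}\Big).\tag{6.7}
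$$
*If $s\ge4$ and (2.5) holds, then*
$$
\begin{aligned}
&\sup_\alpha\Big(\max_{1\le n\le N}\|u(t_n)-u_W^n\|_0^2+\Delta t\sum_{n=1}^N\|u(t_n)-u_W^n\|_1^2\Big)\\
&\qquad\le C\Big(\Delta t^2+h^{2m}+\varepsilon_1^2+\big(\varepsilon_0^2+\delta^{2p}+\Lambda_{\ell+1}\big)^{1-1/s}\Big).
\end{aligned}
$$

**Remark 2 (Comparison with (1.1)).** Suppose that $V_h^\ell(\alpha)\subset W\subset\widetilde U_h$. Applying (6.5) to $z=(I-P_W)u_h$, and using Lemma 5.3, (5.5) and the first bound of Theorem 5.8, gives
$$
|e|_1\le C\,C_{\rm inv}\big(\varepsilon_0+\delta^p+\Lambda_{\ell+1}^{1/2}\big).
$$
This recovers (1.1) with no time step restriction. In particular, the ROM on $V_h^\ell(\alpha)+\widehat V_h^{\ell+r+1}(\alpha)$ satisfies (1.1), (6.4) and (6.7) simultaneously, each under its own hypotheses.

**Remark 3 (Sampling cost).** With $C_{\rm inv}\le ch^{-1}$, estimate (1.1) guarantees a reduction error of order $h^m$ when $\delta^p\simeq h^{m+1}$. Under (T), and at times bounded away from zero, Theorem 6.1 needs only $\varepsilon_1+\delta^p\simeq h^m|\log h|^{-4}$ and $O(|\log h|^2)$ basis functions. Up to logarithms, the number of FOM runs required by the estimate drops by the factor $h^{-D/p}$.

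## 7. Examples

The examples are analytical. We take $\Omega=(0,\pi)^2$, $T=1$ and $\mathcal L=I-\Delta$, and we let $u_h^0$ be the $L^2$ projection of $u_0$. The functions $\psi_k=\frac2\pi\sin(kx_1)\sin x_2$ are $L^2$-orthonormal eigenfunctions with eigenvalues $\mu_k=k^2+2$. The data do not depend on $\alpha$, and $\delta$ is taken negligibly small. Except in Section 7.3, the tensor is not compressed.

### 7.1. The initial layer

Let $f=0$, $\sigma>1$ and $k_j=32^j$, and consider
$$
u=\sum_{j\ge1}k_j^{-\sigma}g_j(t)\psi_{k_j},\qquad g_j(t)=(2\mu_{k_j})^{1/2}e^{-\mu_{k_j}t}.
$$
Hypothesis (T) holds, and (S) holds for $1<s<\sigma$.

The Gram matrix of the $g_j$ in $L^2(0,1)$ has diagonal entries in $[0.9,1]$ and off-diagonal entries at most $2\cdot16^{-|i-j|}$. Hence it is bounded below by $\frac12I$. The $\psi_{k_j}$ are orthogonal in $H^1$, so every space $W\subset H_0^1$ of dimension at most $n$ satisfies
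$$
\int_0^1\operatorname{dist}_{H^1}(u,W)^2\,dt\ge\frac12\sum_{j\le n+1}k_j^{-2\sigma}\operatorname{dist}_{H^1}(\psi_{k_j},W)^2\ge\frac12k_{n+1}^{2-2\sigma}.\tag{7.1}
$$

As $h,\Delta t\to0$ we have $e_h\to0$. For finite sums of eigenfunctions this is (2.6), and it extends to the series because $\|u_h\|_{\mathcal X}+\|\bar u\|_{\mathcal X}\le C\|u_0\|_0$. Fix $i\ge0$. For each $\ell$, sufficiently fine discretizations then satisfy
$$
\Lambda_{\ell+1}\le2k_{\ell+1}^{-2\sigma},\qquad|u_h-u_W|_1\ge c\,k_{\ell+1}^{1-\sigma}\quad\text{whenever }\dim W\le\ell+i ,
$$
with $c$ depending only on $i$ and $\sigma$.

Let $\ell\to\infty$. Taking $\sigma$ close to $s$ shows that the exponent $1-1/s$ in (6.7) cannot be increased. The same bounds show that (6.4) is false without a time weight. Both conclusions hold for every choice of reduced spaces with a fixed number of additional modes.

The example also settles the power of $C_{\rm inv}$ in (1.1). Take $m=2$, $\sigma=4.2$, $k=k_{\ell+1}$, $h\simeq k^{-1.8}$ and $\Delta t\le h^3$. Then $u_0\in H^3$, $u_t\in L^1(H^3)\cap L^2(H^1)$ and $u_{tt}\in L^1(L^2)$. The regularity assumption [14, (2.5)] therefore holds, and the FOM error in $L^2$ is $O(h^3)$ by [18, Theorem 1.5]. It follows that $\Lambda_{\ell+1}\le Ck^{-8.4}$, and so
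$$
\Delta t^2+h^4+C_{\rm inv}\Lambda_{\ell+1}\le Ck^{-6.6}.
$$
By (7.1), however, the left-hand side of (1.1) is at least $ck^{-6.4}$.

### 7.2. The choice of the local space

Estimate (6.4) fails for the original space, whatever fixed number of modes is added. Fix $q\ge1$ and let $g_i(t)=e^{-\mu_it}-\int_0^1e^{-\mu_i\xi}d\xi$ for $1\le i\le q$. Choose $b$ so that the Gram matrix of the functions $bg_i$ is at least $4I$. For $k>q$ put
$$
u=k^{-1}\Big(\psi_k+b\sum_{i=1}^qg_i(t)\psi_i\Big).
$$
The source $u_t+\mathcal Lu$ is stationary and bounded in $H^{-1}$ uniformly in $k$. The $g_i$ have zero mean, so the first $q$ POD modes of $u$ in $L^2$ span $\psi_1,\dots,\psi_q$. A spectral gap separates them from the remaining mode.

Use linear elements on uniform meshes, for which the scaled Euclidean product is the lumped $L^2$ product. As $h,\Delta t\to0$, the space $W=V_h^q$ converges in $L^2$ to $\operatorname{span}\{\psi_1,\dots,\psi_q\}$. Since $u_W$ is bounded in $L^2$, we get $(u_W^N,\psi_k)_0\to0$, while $(u_h^N,\psi_k)_0\to1/k$. The inequality $\|v\|_1\ge k|(v,\psi_k)_0|$ on $H_0^1$ gives
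$$
\liminf\|u_h^N-u_W^N\|_1\ge1,\qquad\text{although}\qquad\limsup\Lambda_1\le Ck^{-2}.
$$

### 7.3. The compression norm

Finally, $\varepsilon_1$ cannot be replaced by $\varepsilon_0$ in an estimate valid for arbitrary LRTDs. Take the stationary solution $u=\psi_1$, and let every compressed snapshot be the finite element interpolant of $\psi_1+k^{-1}\psi_k$, where $k\ge2$. As $h,\Delta t\to0$, we have $\varepsilon_0\to1/k$ and $\Lambda_2\to0$. Yet the squared $H^1$ distance from $u$ to $\widetilde U_h$ tends to
$$
\min_\lambda\big(3(1-\lambda)^2+\lambda^2\mu_k/k^2\big)\ge\tfrac34 .
$$
Thus no ROM within the universal space is accurate, however large $k$ is.

These examples do not determine the best powers of $t_n$ and of the logarithm in (6.4), and we do not claim that ours are optimal.
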